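\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Bx}{\operatorname{Box}}
\newcommand{\Room}{\operatorname{Room}}
\newcommand{\Desc}{\textsc{Descend}}

\title{\large\bf Sharp finite-time rates for zeroth-order optimization of long-run average costs on a compact parameter set}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of the long-run average cost of a finite Markov chain over a compact convex set of parameters in $\R^d$, when only the costs along one trajectory are observed. For three times continuously differentiable models, Kartikey and Bhatnagar state the rate $T^{-2/5+\delta}$ for the squared gradient after $T$ steps. With independent noise, the best rate known to us in general dimension is $T^{-4/9}$. We give a Newton-based algorithm with several time-scales whose output has mean squared stationarity residual of order $T^{-\rho}$, up to logarithms. Here $\rho=2/3$ for $d\le6$, $\rho=12/(d+12)$ for $d=7,8$, and $\rho=\frac49\cdot\frac{d+18}{d+12}$ for $d\ge9$. Thus $\rho>4/9$ in every fixed dimension. We prove that no algorithm has a better exponent when $d\le6$ or, on the cube, when $d\ge20$. The upper and lower bounds extend to every integer order of smoothness $p\ge3$.
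\end{abstract}

\section{INTRODUCTION}

In simulation-based optimization, a parameter $\theta$ governs a Markov chain and is judged by the long-run average cost $J(\theta)$. No derivatives are available, and each step of the simulation yields one noisy cost. Newton-type stochastic approximation schemes \cite{Spall,Bhatnagar} estimate the gradient and the Hessian from these costs on fast time-scales. They move the parameter on a slow time-scale and keep it in a compact convex set $C\subset\R^d$.

Kartikey and Bhatnagar \cite{KB} recently studied one such scheme, NSF1, over a finite horizon. They assume that the transition matrix and the cost are $C^3$ in $\theta$. With tuned step-sizes, their main theorem gives the order $T^{-2/5+\delta}$, for any $\delta>0$, for $\min_{m\le T}\E\|\nabla J(\theta(m))\|^2$.

We ask what the best rate is under these assumptions on the model. The answer depends on the dimension. On a compact set, rough estimates of $J$ are cheap enough that one can use them to find a region in which little descent remains. Accurate and expensive Newton steps are then needed only for a short time.

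For a model of smoothness $p\ge3$, define
\begin{equation}\label{eq:rho}
\rho=\rho(d,p)=
\begin{cases}
\dfrac{p-1}{p}, & d\le \frac{4p}{p-1},\\[8pt]
\dfrac{4p}{d+4p}, & \frac{4p}{p-1}\le d\le\frac{6p}{p-1},\\[8pt]
\dfrac{2(p-1)}{3p}\cdot\dfrac{d+6p}{d+4p}, & d\ge\frac{6p}{p-1}.
\end{cases}
\end{equation}
The setting of \cite{KB} is $p=3$. Our contributions are the following.
\begin{itemize}
\item We give an algorithm that runs on one trajectory, never leaves $C$, and outputs a point with mean squared stationarity residual $O(T^{-\rho}\log^6T)$ (Theorem~\ref{thm:upper}). An interior output is also approximately second-order stationary.
\item For $d\ge7p-1$ we prove a lower bound of order $T^{-\rho}\log^{-11}T$ on the cube, valid for every algorithm (Theorem~\ref{thm:high}). For $p=3$ the minimax exponent is therefore exactly $\frac49\cdot\frac{d+18}{d+12}$ in every dimension $d\ge20$.
\item For $d\le4p/(p-1)$ our rate matches the classical lower bound for strongly convex objectives (Theorem~\ref{thm:low}). For $p=3$ and $d\le6$, nonconvexity and Markov noise together cost only logarithmic factors.
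\end{itemize}
For $p=3$ and $7\le d\le19$ we improve the known rates but do not determine the optimal one.

\section{Related Work}

We state all rates for the squared gradient norm. For noisy function values and smoothness $p$, Akhavan, Chzhen, Pontil and Tsybakov \cite{ACPT} obtain the exponent $(p-1)/(2p-1)$, which is $2/5$ for $p=3$. Hikima and Takeda \cite{HT} obtain $2/5$ with decision-dependent noise. Pachal et al.\ \cite{Pachal} analyze zeroth-order cubic-regularized Newton methods. For Lipschitz Hessians the best bound known to us is that of Liu, Wan, Ye and Lui \cite{LWYL}, whose $O(d^2\epsilon^{-9/2})$ samples correspond to the exponent $4/9$. Our exponent exceeds $2(p-1)/(3p)$, and hence all these exponents, for every $d$. The bounds of \cite{ACPT,HT,LWYL} hold on all of $\R^d$ and are polynomial in $d$. Ours uses the compactness assumed in \cite{KB}, and its constant grows at least exponentially with $d$.

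Stationary points in fixed dimension have mostly been studied with exact oracles. Sampling before descending goes back to Aldous \cite{Aldous} for graphs and, with a grid, to Vavasis \cite{Vavasis} for smooth functions. Trapping a descent path by comparing values with a multiple of the distance is due to Bubeck and Mikulincer \cite{BM}; see also \cite{HZ}. Higher-order smoothness with exact oracles is considered in \cite{ZSS,Box}.

The closest work in technique is that of Ou, Paudice and Wang \cite{OPW}. For exact values and gradients and a Lipschitz gradient, they show that the randomized complexity on the cube is $\epsilon^{-2d/(d+4)}$, up to logarithms, when $d\ge6$. Their basic algorithm samples a grid, descends, explores a component of low grid points, and descends again. Each level of our algorithm has this pattern. We nest the levels so that accurate values, which are expensive under noise, are needed only in small regions.

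Our hard instances use the architecture of the exact-oracle lower bounds of Zhou, Liu and Suzuki \cite{ZLS} and of \cite{OPW}: a descending channel that passes through nested rooms with random entrances and exits. Exits spread along a wall, packing the channel into a cube, and comparing instances that share a prefix all appear in \cite{OPW}. Those bounds do not transfer to noisy values. A deep feature is much cheaper to detect than a shallow one, and every observation leaks a little information. We therefore prove a criterion based on conditional variances (Lemma~\ref{lem:info}) and construct a $C^p$ family that satisfies it. No result of these papers is used in our proofs.

\section{The Multi-Resolution Newton Algorithm}

\subsection{Problem Setup}

Let $C\subset\R^d$ be compact and convex with nonempty interior. Each $\theta\in C$ determines a transition matrix $P_\theta$ on a finite set, with stationary law $\pi_\theta$, and a cost vector $h_\theta=h(\theta,\cdot)$. The objective is $J(\theta)=\pi_\theta^Th_\theta$.

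At times $m=0,\dots,T-1$ an algorithm chooses $\theta(m)\in C$ from the past costs and its own randomness. It observes $h(\theta(m),X_m)$, and $X_{m+1}$ is drawn from $P_{\theta(m)}(X_m,\cdot)$. The chain is never reset. At the end the algorithm outputs $\theta(T)\in C$. We count simulation steps only.

Stationarity is measured by
\[
G(\theta)=\operatorname{dist}\big(-\nabla J(\theta),N_C(\theta)\big),
\]
where $N_C(\theta)$ is the normal cone. In the interior of $C$ this equals $\|\nabla J(\theta)\|$. A correction at the boundary is necessary, as a linear $J$ shows; the derivation in \cite{KB} leaves out the projection onto $C$. For every feasible unit direction $v$ at $\theta$,
\begin{equation}\label{eq:dir}
G(\theta)\ge-\langle\nabla J(\theta),v\rangle .
\end{equation}

The algorithm, which we call MRN, uses two constants $A,B\ge1$ from Section~\ref{sec:ass}. It also uses a finest resolution $\beta$ and coarser resolutions $1\ge r_0>\dots>r_L\ge\beta$. Put
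\[
\varepsilon=\beta^{p-1},\qquad \delta_k=Ar_k^p,\qquad \Delta_0=2B+1,\qquad \Delta_{k+1}=10\delta_k\quad(0\le k\le L).
\]
MRN consists of procedures $\Desc_k(x,U)$, $0\le k\le L+1$, where $U\subset C$ is compact and $x\in U$. The task of $\Desc_k$ is either to find a stationary point or to lower $J$ by $\Delta_k$ within $U$.

\subsection{Gradient and Hessian Estimation (Fastest Time-Scale)}

Fix a finite set $\mathcal V\subset C$ on which interpolation by polynomials of degree at most $p-1$ is uniquely solvable. Such a set exists because $C$ has interior points.

To build a \emph{model of resolution $r$ at $x\in C$}, visit the nodes $(1-r)x+rv$, $v\in\mathcal V$, in turn. They lie in $C$. Hold each node for a \emph{block} of
\[
N(r)=\lceil36B^4r^{-2p}\log(2T^2)\rceil
\]
steps and average the costs. The model $\widehat J$ is the polynomial of degree at most $p-1$ that interpolates these averages. Its derivatives are our estimates of the derivatives of $J$.

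\subsection{Newton Update (Intermediate Time-Scale)}

Let $\Lambda=2A+L+2$. The procedure $\Desc_{L+1}(x,U)$ starts from $\theta=x$ and repeats the following $\lceil\Delta_{L+1}/\beta^p\rceil$ times. It builds a model of resolution $\beta$ at $\theta$ and computes
\begin{equation}\label{eq:newton}
\theta^+\in\arg\min\big\{\widehat J(u)+\Lambda\|u-\theta\|^p:\ u\in C,\ \|u-\theta\|\le\beta\big\}.
\end{equation}
If $\|\theta^+-\theta\|<\beta$, the whole algorithm \emph{halts} with output $\theta^+$. Otherwise $\theta$ is replaced by $\theta^+$. After the last repetition the procedure \emph{returns} $\theta$ to its caller.

For $p=3$, \eqref{eq:newton} is a cubic-regularized Newton step \cite{NP} restricted to a ball. See \cite{BGMST} for higher orders.

\subsection{Search for a Trapping Region (Slowest Time-Scales)}

Consider a call $\Desc_k(x,U)$ with $k\le L$. Its \emph{pieces} are the nonempty intersections of
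\[
\{\theta\in U:\|\theta-x\|\le\Delta_k/\varepsilon+\beta\}
\]
with the closed cubes of the grid $r_k\mathbb Z^d$. Two pieces are \emph{neighbors} if their cubes touch. To \emph{examine} a piece $Q$ is to build a model $\widehat J_Q$ of resolution $r_k$ at a point of $Q$ and to set
\[
\widehat\Phi_Q(\theta)=\widehat J_Q(\theta)+(k+1)\varepsilon\|\theta-x\|,\qquad\theta\in Q .
\]
A piece is examined at most once per call, when it is first needed.

\begin{algorithm}[H]
\caption{$\Desc_k(x,U)$ for $0\le k\le L$}
\begin{algorithmic}[1]
\State Let $M$ be the number of pieces. Draw $\lceil2\sqrt M\log T\rceil$ of them independently and uniformly, and examine them.
\State Let $v$ be the least value of $\widehat\Phi_Q$ on the drawn pieces, attained at $x'$. Let $Q_0$ be a piece containing $x$. Set $x_1=x'$ if $v\le\widehat\Phi_{Q_0}(x)-2\delta_k$, and $x_1=x$ otherwise.
\State $x_2\gets\Desc_{k+1}(x_1,U)$. If $\|x_2-x\|\ge\Delta_k/\varepsilon$, return $x_2$.
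\State Let $Q_2$ be a piece containing $x_2$, and put $\lambda=\widehat\Phi_{Q_2}(x_2)+2\delta_k$. Mark $Q_2$. Examine each neighbor $Q$ of a marked piece and mark it if $\min_Q\widehat\Phi_Q\le\lambda$. Continue until no new piece is marked.
\State Let $U'=\bigcup_{Q\text{ marked}}\{\theta\in Q:\widehat\Phi_Q(\theta)\le\lambda\}$. If $U'$ has a point at distance at least $\Delta_k/\varepsilon$ from $x$, return that point.
\State Let $x_3$ attain the least value of $\widehat\Phi_Q$ on the marked pieces. Call $\Desc_{k+1}(x_3,U')$.
\end{algorithmic}
\end{algorithm}

MRN runs $\Desc_0(x,C)$ from any $x\in C$. It stops with an arbitrary output in $C$ if this call returns, if a call made in line 6 returns, or if the $T$ steps are used up. We show that these events are unlikely.

\section{Assumptions}\label{sec:ass}

For $p=3$ the following are Assumptions 1 and 2 of \cite{KB}, with a name given to the bound. We need no assumption on the definiteness of a Hessian estimate. Cost vectors carry the maximum norm, and matrices on the state space carry the induced norm.

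\begin{assumption}\label{a1}
For each $\theta\in C$ the matrix $P_\theta$ is irreducible and aperiodic, and $Z_\theta=(I-P_\theta+\mathbf 1\pi_\theta^T)^{-1}$ has norm at most $B$.
\end{assumption}

\begin{assumption}\label{a2}
For an integer $p\ge3$, the maps $\theta\mapsto P_\theta$ and $\theta\mapsto h_\theta$ are $C^p$ on $C$. Their partial derivatives of orders $0,\dots,p$ have norm at most $B$.
\end{assumption}

\begin{lemma}\label{lem:smooth}
$J$ is $C^p$ on $C$, and its derivatives up to order $p$ are bounded in terms of $d,p,B$.
\end{lemma}
\begin{proof}
The law $\pi_\theta$ is a rational function of the entries of $P_\theta$. For any first-order partial derivative $\partial$, the standard identities \cite{Schweitzer,KB} read
\[
\partial\pi^T=\pi^T(\partial P)Z,\qquad \partial Z=Z(\partial P-\mathbf 1\,\partial\pi^T)Z .
\]
By induction, each derivative of $\pi^Th$ of order at most $p$ is a sum of boundedly many products of $\pi^T$, $\mathbf 1$, $Z$ and derivatives of $P$ and $h$. All these factors are bounded.
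\end{proof}

Call a block of length $N(r)$ at a node $\theta$ \emph{accurate} if its average is within $r^p$ of $J(\theta)$.

\begin{lemma}\label{lem:model}
Let $T\ge2$. Given the past, each block is accurate with probability at least $1-T^{-2}$. There is $A\ge1$, depending only on $d,p,B,C$, such that a model of resolution $r\le1$ at $x$ with accurate blocks satisfies
\begin{equation}\label{eq:model}
\|\nabla^j(\widehat J-J)(\theta)\|\le Ar^{p-j}\qquad(j=0,1,2;\ \theta\in C,\ \|\theta-x\|\le\sqrt d\,r).
\end{equation}
\end{lemma}
\begin{proof}
The vector $g=Z_\theta h_\theta$ has norm at most $B^2$ and solves $g-P_\theta g=h_\theta-J(\theta)\mathbf 1$. Within a block,
\[
h(\theta,X_m)-J(\theta)=[g(X_m)-g(X_{m+1})]+[g(X_{m+1})-P_\theta g(X_m)].
\]
The first bracket telescopes. The second is a martingale difference bounded by $2B^2$. By Azuma's inequality, with probability at least $1-T^{-2}$ the error of the average of $N=N(r)$ costs is at most
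\[
2B^2/N+2B^2\sqrt{2\log(2T^2)/N}\le r^p .
\]

Let $J_x$ be the Taylor polynomial of $J$ at $x$ of degree $p-1$. By Lemma~\ref{lem:smooth}, the polynomial $q(u)=(\widehat J-J_x)((1-r)x+ru)$ is $O(r^p)$ on $\mathcal V$. Hence its coefficients are $O(r^p)$. The points $\theta$ in \eqref{eq:model} correspond to bounded $u$, so $\nabla^j(\widehat J-J_x)(\theta)=O(r^{p-j})$. Taylor's theorem gives the same bound for $J_x-J$.
\end{proof}

\section{Finite-time analysis of MRN and lower bounds}

This section gives the main steps and states the theorems. Complete proofs are in the appendix.

\subsection{Finite-time analysis of MRN}

\paragraph{Step 1: Trapping.}
Let
\[
E_k(x)=\{\theta\in C:J(\theta)+k\varepsilon\|\theta-x\|\le J(x)\}.
\]
Call $(x,U)$ \emph{$k$-admissible} if $x\in U$ and
\[
\theta\in U\cap E_k(x),\quad\theta'\in E_k(x),\quad\|\theta'-\theta\|\le\beta\quad\Longrightarrow\quad\theta'\in U .
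\]
So a descent by short steps cannot leave $U$.

\begin{proposition}\label{prop:trap}
Suppose all blocks are accurate and $(x,U)$ is $k$-admissible. Then $\Desc_k(x,U)$ either halts the algorithm at a step \eqref{eq:newton}, or returns a point $\bar x\in U$ with
\begin{equation}\label{eq:contract}
J(\bar x)+k\varepsilon\|\bar x-x\|\le J(x)-\Delta_k .
\end{equation}
All its recursive calls are admissible, and no call made in line 6 returns.
\end{proposition}

\paragraph{Step 2: Cost of the recursion.}
Every marked piece contains a point lower than all the drawn pieces. With high probability there are at most $\lceil\sqrt M\rceil$ such pieces. Moreover, a call that returns has made only one recursive call. The number of calls is therefore polynomial in $L$.

\paragraph{Step 3: Choice of resolutions.}
If $d\ge6p/(p-1)$, take
\begin{equation}\label{eq:schedA}
L=0,\qquad r_0=\beta^{6p/(d+6p)} .
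\end{equation}
This balances the cost $r_0^{-d/2-2p}$ of the search against the cost $r_0^p\beta^{-3p}$ of the Newton steps. If $d<6p/(p-1)$, take
\begin{equation}\label{eq:schedB}
r_k=2^{-k}\beta^{1-1/p},\qquad L=\max\{k:r_k\ge\beta\}.
\end{equation}
In both cases let $\kappa=2(p-1)/\rho$ and $\beta=(C_*T^{-1}\log^4T)^{1/\kappa}$, where $C_*$ is a large constant.

\begin{theorem}[Finite-Time Convergence of MRN]\label{thm:upper}
Let Assumptions~\ref{a1}--\ref{a2} hold and let $T$ be large. For every initial state, with probability at least $1-2/T$ the output of MRN satisfies
\[
G(\theta(T))^2=O(T^{-\rho}\log^6T)
\]
and, if it is interior to $C$, also $\nabla^2J(\theta(T))\succeq-O(\beta^{p-2}\log T)\,I$. Consequently
\[
\E\,G(\theta(T))^2=O(T^{-\rho}\log^6T).
\]
The constants and the threshold on $T$ depend only on $d,p,B,C$.
\end{theorem}

\paragraph{Interpretation.}
\begin{itemize}
\item The bound concerns the point that is output, so no best iterate has to be identified afterwards.
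\item If $G$ is bounded away from zero on the boundary of $C$, then for large $T$ the output is interior with probability at least $1-2/T$. The same rate then holds for $\E\|\nabla J(\theta(T))\|^2$.
\item For $p=3$ the exponents are as follows. They should be compared with $0.4$ in \cite{KB} and $0.444$ in \cite{LWYL}.
\end{itemize}
\begin{center}
\begin{tabular}{lccccccc}
\toprule
$d$ & $\le6$ & 7 & 8 & 9 & 20 & 50 & 100\\
\midrule
$\rho(d,3)$ & 0.667 & 0.632 & 0.600 & 0.571 & 0.528 & 0.487 & 0.468\\
\bottomrule
\end{tabular}
\end{center}

\subsection{Finite-time lower bounds}

Let $\mathcal J$ be the class of $C^p$ functions $J:C\to[\frac14,\frac34]$ whose partial derivatives of orders $1,\dots,p$ are bounded by $\frac12$. Each $J\in\mathcal J$ is the average cost of the chain on $\{0,1\}$ with
\[
P_\theta(0,1)=P_\theta(1,1)=J(\theta),\qquad h(\theta,x)=x,\qquad X_0=0 .
\]
Here $Z_\theta=I$, so both assumptions hold with $B=1$. The lower bounds hold for these chains, even if all the states are observed. As usual for minimax bounds, the hard instance may depend on $T$.

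The first bound is a classical two-point argument in the manner of Polyak and Tsybakov \cite{PT}. We include it for completeness.

\begin{theorem}[Lower Bound in Every Dimension]\label{thm:low}
There is $c>0$, depending only on $d,p,C$, such that for all large $T$ and every algorithm, some $J\in\mathcal J$ has $\E\,G(\theta(T))^2\ge c\,T^{-(p-1)/p}$.
\end{theorem}

For the second bound we construct a random valley that descends along a time axis and has approximately stationary points only near its end. We cut it at many times. We show that, at each point, the variances of the objective given the valley up to a cut have a small sum over all cuts. Every algorithm then learns almost nothing about what lies beyond one of the cuts. Finally we fold the valley into the cube.

\begin{theorem}[Matching Lower Bound for $d\ge7p-1$]\label{thm:high}
Let $d\ge7p-1$ and $C=[0,1]^d$. There is $c>0$, depending only on $d,p$, such that the following holds for all large $T$. If an algorithm runs for $T$ steps and then names points $\hat\theta_0,\dots,\hat\theta_T\in C$, then for some $J\in\mathcal J$,
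\[
\E\min_{0\le m\le T}G(\hat\theta_m)^2\ \ge\ c\,T^{-\frac{2(p-1)}{3p}\cdot\frac{d+6p}{d+4p}}\,(\log T)^{-11}.
\]
\end{theorem}

The named points may be the iterates of the algorithm. So Theorem~\ref{thm:high} also covers a best-iterate criterion such as that of \cite{KB}.

\section{CONCLUSIONS}

Under the model assumptions of \cite{KB}, the exponents $2/5$ and $4/9$ can be improved in every fixed dimension. The optimal exponent is $2/3$ for $d\le6$, and on the cube it is $\frac49\cdot\frac{d+18}{d+12}$ for $d\ge20$. The dimensions $7\le d\le19$ remain open, as does the best dependence of the constants on $d$. The improvement comes from a different algorithm, and we claim no faster rate for NSF1 itself.

\appendix
\section{Appendix: Proofs of the Upper and Lower Bounds}

We write $a\lesssim b$ for $a=O(b)$ and $a\ll b$ for $a=o(b)$. Constants depend only on $d,p,B,C$.

\subsection*{A.1 Proof of Proposition \ref{prop:trap}}

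We use downward induction on $k$.

\paragraph{The Newton level.}
Suppose a step \eqref{eq:newton} does not halt. Then $\|\theta^+-\theta\|=\beta$ and $\widehat J(\theta^+)+\Lambda\beta^p\le\widehat J(\theta)$. By \eqref{eq:model} and the choice of $\Lambda$,
\[
J(\theta^+)+(L+1)\varepsilon\|\theta^+-\theta\|\le J(\theta)-\beta^p .
\]
By the triangle inequality all iterates lie in $E_{L+1}(x)$, and by admissibility they lie in $U$. Summing over the repetitions gives \eqref{eq:contract}.

\paragraph{A level $k\le L$.}
Put $\delta=\delta_k$ and $\Phi(\theta)=J(\theta)+(k+1)\varepsilon\|\theta-x\|$. By \eqref{eq:model}, $|\widehat\Phi_Q-\Phi|\le\delta$ on each examined piece. The triangle inequality gives
\begin{equation}\label{eq:cone}
\theta\in E_{k+1}(u)\ \Longrightarrow\ \Phi(\theta)\le\Phi(u).
\end{equation}
In particular, $E_{k+1}(u)\subset E_k(x)$ whenever $\Phi(u)\le\Phi(x)$.

Let $\mu$ be the minimum of $\Phi$ over the drawn pieces, so that $v\le\mu+\delta$. If the test in line 2 succeeds, then $\Phi(x_1)\le v+\delta\le\min\{\Phi(x),\mu+2\delta\}$. If it fails, then $\Phi(x_1)=\Phi(x)\le v+3\delta$. In both cases
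\[
\Phi(x_1)\le\min\{\Phi(x),\mu+4\delta\}.
\]
Hence $(x_1,U)$ is $(k+1)$-admissible. By induction, the call in line 3 either halts the algorithm or gives $x_2\in U$ with $\Phi(x_2)\le\Phi(x_1)-10\delta$.

If line 4 is reached, every point of $U'$ satisfies
\begin{equation}\label{eq:low}
\Phi\le\lambda+\delta\le\Phi(x_2)+4\delta\le\Phi(x_1)-6\delta<\min\{\Phi(x),\mu\}.
\end{equation}
So a point $\bar x$ returned in line 3 or 5 has $\Phi(\bar x)\le\Phi(x)=J(x)$ and $\varepsilon\|\bar x-x\|\ge\Delta_k$. This gives \eqref{eq:contract}.

Suppose line 6 is reached. The estimated value at $x_3$ is at most $\lambda-2\delta$. Thus $x_3\in U'$ and $\Phi(x_3)\le\lambda-\delta$. To check that $(x_3,U')$ is $(k+1)$-admissible, let $\theta\in U'\cap E_{k+1}(x_3)$ and $\theta'\in E_{k+1}(x_3)$, with $\|\theta'-\theta\|\le\beta$.

By \eqref{eq:cone} and \eqref{eq:low} both points lie in $E_k(x)$, so $\theta'\in U$. Line 5 did not return, so $\|\theta'-x\|\le\Delta_k/\varepsilon+\beta$. Since $\beta\le r_k$, the point $\theta'$ lies in a piece $Q$ that is marked or is a neighbor of a marked piece. This piece was examined, and
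\[
\widehat\Phi_Q(\theta')\le\Phi(\theta')+\delta\le\Phi(x_3)+\delta\le\lambda .
\]
Hence $Q$ is marked and $\theta'\in U'$, as required.

If the call in line 6 returned, it would give a point of $U'$ with $\Phi\le\Phi(x_3)-10\delta$. But $\Phi\ge\Phi(x_3)-2\delta$ on $U'$ by the choice of $x_3$. So that call halts the algorithm. \qed

\subsection*{A.2 Proof of Theorem \ref{thm:upper}}

\paragraph{Good runs.}
In each call, order the pieces by $\min_Q\Phi$. Call the draw in line 1 \emph{lucky} if it contains one of the first $\lceil\sqrt M\rceil$ pieces. Given the past, this fails with probability at most $(1-M^{-1/2})^{2\sqrt M\log T}\le T^{-2}$.

At most $T$ blocks and $T$ draws are started within $T$ steps. So, with probability at least $1-2/T$, all the completed blocks are accurate and all the draws are lucky. We work on this event. The following bounds apply to every initial part of the run.

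\paragraph{Counting steps.}
By \eqref{eq:low}, a call marks at most $\lceil\sqrt M\rceil$ pieces. It therefore examines $O(\sqrt M\log T)$ pieces. Let $M_k$ bound the number of pieces at level $k$. Apart from its recursive calls, a call at level $k$ uses at most $c_k$ steps, where
\[
c_k\lesssim\sqrt{M_k}\,r_k^{-2p}\log^2T\quad(k\le L),\qquad c_{L+1}\lesssim r_L^p\beta^{-3p}\log T .
\]
A call at level $k$ that returns has not reached line 6. By induction it uses at most $S_k=\sum_{j\ge k}c_j$ steps in all. If $W_k$ is the largest total cost of any call at level $k$, then
\[
W_k\le c_k+S_{k+1}+W_{k+1}=S_k+W_{k+1}.
\]
Hence $W_0\le(L+2)S_0$.

Under \eqref{eq:schedA} we have $M_0\lesssim r_0^{-d}$, and
\[
r_0^{-d/2-2p}=r_0^p\beta^{-3p}=\beta^{-3p(d+4p)/(d+6p)}=\beta^{-\kappa}.
\]

Under \eqref{eq:schedB} we have $M_k\lesssim(r_k/\beta)^{d(p-1)}$. For $k\ge1$ this holds because $\Delta_k/\varepsilon+\beta\lesssim r_k(r_k/\beta)^{p-1}$. For $k=0$ it holds because $C$ is bounded and $1/r_0=(r_0/\beta)^{p-1}$. Since $1\le r_k/\beta\le\beta^{-1/p}$,
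\[
\sqrt{M_k}\,r_k^{-2p}\lesssim\beta^{-2p}\Big(\frac{r_k}\beta\Big)^{\frac{d(p-1)}2-2p}
\le\beta^{-\max\{2p,\ (p-1)(d+4p)/(2p)\}}=\beta^{-\kappa}.
\]
Also $r_L<2\beta$, so $r_L^p\beta^{-3p}\lesssim\beta^{-2p}\le\beta^{-\kappa}$.

In both cases $L\lesssim\log T$, and so $W_0\lesssim\beta^{-\kappa}\log^4T=T/C_*$. For large $C_*$ the budget is not exhausted.

\paragraph{The output.}
The pair $(x,C)$ is $0$-admissible. The top call cannot return, because $|J|\le B$ and $\Delta_0>2B$. So the algorithm halts at a step \eqref{eq:newton} with $\|\theta^+-\theta\|<\beta$. Then $\theta^+$ is a local minimizer of $\widehat J+\Lambda\|\cdot-\theta\|^p$ over $C$. The first-order condition and \eqref{eq:model} give
\[
G(\theta^+)\le(A+p\Lambda)\beta^{p-1}.
\]
At an interior point, the second-order condition gives $\nabla^2J(\theta^+)\succeq-(A+p^2\Lambda)\beta^{p-2}I$.

Now $\Lambda\lesssim\log T$, $\beta^{2(p-1)}=(C_*T^{-1}\log^4T)^\rho$ and $\rho<1$. This proves the high-probability bounds. Since $G$ is bounded, the exceptional event adds $O(1/T)$ to the expectation. \qed

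\subsection*{A.3 Proof of Theorem \ref{thm:low}}

For $a,b\in[\frac14,\frac34]$, the divergence between Bernoulli laws satisfies
\begin{equation}\label{eq:kl}
\mathrm{KL}(a\,\|\,b)\le\frac{(a-b)^2}{b(1-b)}\le\tfrac{16}3(a-b)^2 .
\end{equation}
Fix an interior point $\theta_*$ of $C$ and a smooth compactly supported $\psi$ with $\psi(v)=v_1$ for $\|v\|\le1$. For a small constant $c$ and small $r$, the functions
\[
J_\pm(\theta)=\tfrac12+c\big(\|\theta-\theta_*\|^2\pm r^p\psi((\theta-\theta_*)/r)\big)
\]
belong to $\mathcal J$. Let $G_\pm$ be their residuals.

If $\|\theta-\theta_*\|\ge r$, then \eqref{eq:dir} in the direction of $\theta_*$ gives $G_\pm(\theta)\ge c(2r-O(r^{p-1}))\ge cr^{p-1}$. Otherwise $\theta$ is interior and $\|\nabla J_+(\theta)-\nabla J_-(\theta)\|=2cr^{p-1}$. So $\max\{G_+,G_-\}\ge cr^{p-1}$ on all of $C$.

Take $r=c'T^{-1/(2p)}$ with $c'$ small. By \eqref{eq:kl}, the chain rule and Pinsker's inequality, the two laws of $\theta(T)$ are within $\frac12$ in total variation. For one of the two instances, $G(\theta(T))\ge cr^{p-1}$ therefore has probability at least $\frac14$. \qed

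\subsection*{A.4 A Variance Criterion}

\begin{lemma}\label{lem:info}
Let $J\in\mathcal J$ and $\mathcal Z\subset C$ be determined by finitely many independent random variables. Let each of $\F_1,\dots,\F_M$ be generated by some of these variables. Suppose that, for all $\theta\in C$, all $j$ and all values of the variables,
\[
\sum_{i=1}^M\Var(J(\theta)\mid\F_i)\le\frac{M}{1600\,T},\qquad
\Pr(\theta\in\mathcal Z\mid\F_j)\le\frac1{4(T+1)} .
\]
Then any $T+1$ points named after $T$ steps all miss $\mathcal Z$ with probability at least $\frac12$.
\end{lemma}

\begin{proof}
Conditional expectations are defined by integrating out the remaining variables. Put $J_j=\E[J\mid\F_j]$ and $v_j(\theta)=\Var(J(\theta)\mid\F_j)$. Let $\mathbb P$ be the joint law of the instance and the run.

By the first hypothesis there is $j$ such that the sums $V_m=\sum_{i\le m}v_j(\theta(i))$ satisfy $\E_{\mathbb P}V_{T-1}\le1/1600$. Fix this $j$ and let $\eta=1/200$. Define two further laws with the same instance and algorithm. Under $\mathbb P'$, the state $X_{m+1}$ has mean $J(\theta(m))$ if $V_m\le\eta$, and mean $J_j(\theta(m))$ otherwise. Under $\mathbb P''$ it always has mean $J_j(\theta(m))$.

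The runs under $\mathbb P$ and $\mathbb P'$ can be coupled to agree until $V_m$ exceeds $\eta$. By Markov's inequality these laws are within $\frac18$ in total variation.

Under $\mathbb P''$, the variables outside $\F_j$ are independent of $\F_j$ and the run taken together. So \eqref{eq:kl} and the chain rule give
\begin{align*}
\mathrm{KL}(\mathbb P''\,\|\,\mathbb P')
&\le\tfrac{16}3\,\E_{\mathbb P''}\sum_{m<T}\mathbf 1\{V_m\le\eta\}\,(J-J_j)^2(\theta(m))\\
&=\tfrac{16}3\,\E_{\mathbb P''}\sum_{m<T}\mathbf 1\{V_m\le\eta\}\,v_j(\theta(m))\le\tfrac{16}3\eta .
\end{align*}
By Pinsker's inequality, $\mathbb P'$ and $\mathbb P''$ are within $\sqrt{8\eta/3}<\frac18$. By the same independence and the second hypothesis, some named point lies in $\mathcal Z$ with $\mathbb P''$-probability at most $\frac14$. Its $\mathbb P$-probability is therefore at most $\frac12$.
\end{proof}

\subsection*{A.5 Construction of the Valley}

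From now on $d\ge7p-1\ge20$, and the symbols of the upper bound are no longer in use. We construct a random function $f(t,y)$ of a time $t$ and a position $y\in\R^{d-1}$.

\paragraph{Scales.}
Let $w$ be large and let $C_1$ be a constant chosen in Lemma~\ref{lem:fold}. Put
\[
K=w^p,\qquad R=w^{1+\frac{2p+1}{d-2}},\qquad s=w^{1+\frac{5p+1}{d-1}},\qquad n=C_1w^{1+\frac{6p}d}.
\]
These satisfy
\begin{equation}\label{eq:top}
\Big(\frac wR\Big)^{d-2}\frac ws=\frac1{K^2s},\qquad
\frac{wR^{d-2}}{s^{d-1}}=\frac1{K^3},\qquad
\Big(\frac ws\Big)^{d-1}=\frac1{K^5w},
\end{equation}
and $n^d=C_1^dKs^{d-1}$. Comparing exponents gives $w\ll R\ll s\ll n\ll K$. Also $s^{3/4}\le R$. Indeed, this is equivalent to $d^2-(7p+2)d+22p+4\ge0$, whose left side equals $p+7$ at $d=7p-1$ and increases from there.

Put $\ell_{H+1}=K$, $\ell_H=s$ and $\ell_{k-1}=\ell_k^{3/4}$ for $1\le k\le H$. Here $H$ is the largest integer for which $\ell_1\ge4^{3p}$. Then $\ell_1,\ell_2=O(1)$ and $(4/3)^{H-1}\le\log s$. Put
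\[
w_k=\ell_{k+1}^{1/p}\ \ (0\le k\le H),\qquad R_k=\ell_{k-1}\ \ (1\le k<H),\qquad R_H=R .
\]
Thus $w_H=w$, and for $1\le k\le H$,
\begin{equation}\label{eq:scales}
4w_{k-1}\le w_k\le R_k,\qquad \ell_{k-1}\le R_k\le\ell_k/4 .
\end{equation}

\paragraph{Boxes.}
Let $\varphi$ equal $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $-\varphi'(x)=c_px^p(1-x)^p$ on $[0,1]$. It is $C^p$. On $[0,1)$,
\begin{equation}\label{eq:phi}
|\varphi'(x)|/\varphi(x)\ge x^p,\qquad\text{and}\qquad|\varphi'|/\varphi\text{ is nondecreasing}.
\end{equation}
The first claim follows from $\varphi(x)\le c_p(1-x)^{p+1}$. The second holds because the tail of a log-concave density is log-concave.

For a center $c\in\R^{d-1}$ and half-widths $b\in[0,\infty)^{d-1}$, define
\[
\Bx_k[c,b](y)=\prod_{i=1}^{d-1}\varphi\Big(\frac{|y_i-c_i|-b_i}{w_k}\Big).
\]
This is jointly $C^p$ in $(c,b,y)$, because $\varphi(|x|-a)=\varphi(x-a)\varphi(-x-a)$ for $a\ge0$. A box with $b=0$ is called a \emph{tube}.

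\paragraph{Stages.}
The level-$H$ \emph{stages} are $\lfloor K/(4s)\rfloor$ consecutive half-open time intervals of length $\ell_H$, starting at $K/4$. Every stage is divided into eight equal \emph{slots}. For $k\ge2$, the third slot of a level-$k$ stage begins with $\lfloor\ell_k/(8\ell_{k-1})\rfloor$ consecutive level-$(k-1)$ stages of length $\ell_{k-1}$, its children.

A level-$k$ stage $I$ has the following random data. All the uniform variables are independent.
\begin{itemize}
\item A \emph{center} $c_I$, drawn at the start of slot 1. For $k=H$ it is uniform on $[-s,s]^{d-1}$. For $k<H$ it is the parent's center plus a uniform offset in $\{0\}\times[-\ell_k,\ell_k]^{d-2}$.
\item An \emph{exit} $e_I$, drawn at the start of slot 4. It is $c_I$ plus a uniform offset in $\{0\}\times[-R_k,R_k]^{d-2}$.
\item For $k=H$ only, a \emph{delay} $\zeta_I$, uniform on $[0,s]$ and drawn at the start of slot 5.
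\end{itemize}
Its \emph{room} is the function $\Room_I=\Bx_k[c_I,(3w_k,3R_k,\dots,3R_k)]$. The room is thin in the first coordinate.

\paragraph{The path and the layers.}
We define a path $Y(t)$ and layers $\chi_0,\dots,\chi_H$ with values in $[0,1]$. The path is $0$ before the first stage and rests unless a motion is prescribed below. Outside the level-$k$ stages, $\chi_k(t,\cdot)$ is the tube $\Bx_k[Y(t),0]$. In particular $\chi_0$ is always a tube.

A quantity that changes during a slot is interpolated linearly, using one fixed smooth monotone function of rescaled time that is constant near the ends of the slot. A level-$k$ stage $I$ proceeds as follows.
\begin{description}
\item[Slot 1.] $Y$ moves to $c_I$, and $\chi_k$ is the tube around $Y$.
\item[Slot 2.] The half-widths of $\chi_k$ grow until $\chi_k=\Room_I$.
\item[Slot 3.] $\chi_k=\Room_I$, and $Y$ is moved by the children, if there are any.
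\item[Slot 4.] $\chi_k=\Room_I$, and $Y$ moves to $e_I$.
\item[Slots 5 and 6.] With $\lambda=1$ in slot 5 and $\lambda$ decreasing to $0$ in slot 6,
\begin{equation}\label{eq:union}
\chi_k=1-\big(1-\lambda(t)\Room_I\big)\big(1-\Bx_k[Y(t),w_k\mathbf 1]\big).
\end{equation}
If $k=H$, the path leaves the room during slot 5 according to
\[
Y_1(t)=c_{I,1}+\sigma(\vartheta(t)-\zeta_I),\qquad\sigma(x)=\int_0^x\big(1-\varphi(v/w)\big)\,dv,
\]
where $\vartheta$ increases from $0$ to $2s$.
\item[Slot 7.] $\chi_k=\Bx_k[Y,b(t)]$, where $b$ shrinks from $w_k\mathbf 1$ to $0$.
\item[Slot 8.] $\chi_k$ is the tube around $Y$.
\end{description}
Note that $\sigma(x)=0$ for $x\le0$ and $\sigma(x)=x-w/2$ for $x\ge w$. By \eqref{eq:scales}, $\Room_I=1$ on the support of $\Bx_k[e_I,w_k\mathbf 1]$. So \eqref{eq:union} equals $\Room_I$ at the start of slot 5. The formulas for consecutive slots thus agree near their common endpoint.

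The layers are nested:
\begin{equation}\label{eq:nest}
\begin{gathered}
\{\chi_{k-1}>0\}\subset\{\chi_k>0\}\text{ at all times},\\
\{\chi_{k-1}>0\}\subset\{\chi_k=1\}\text{ in slots 3--6 of a level-$k$ stage}.
\end{gathered}
\end{equation}
Indeed, in slots 3 and 4, \eqref{eq:scales} places the support of $\chi_{k-1}$ within $w_k$ of $c_I$ in the first coordinate and within $2R_k$ in the others. At all other times $\chi_{k-1}$ is a tube of width $w_{k-1}\le w_k$ around $Y(t)$.

\paragraph{Depths.}
Fix a smooth nondecreasing $\tau:[0,1]\to[0,1]$ that is the identity near $0$ and $1$ and is constant on $[\frac18,\frac78]$. On a level-$k$ stage starting at $t_I$, put $\tau_k(t)=t_I+\ell_k\tau((t-t_I)/\ell_k)$. At other times put $\tau_k(t)=t$. Also put $\tau_0(t)=t$ and $\tau_{H+1}=0$. For $-1\le t\le K$, the deterministic depths
\[
a_k(t)=5\ell_{k+1}+2\big(\tau_k(t)-\tau_{k+1}(t)\big),\qquad0\le k\le H,
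\]
satisfy $w_k^p\le a_k\le9w_k^p$.

With $\omega(t)=\varphi(2t/K-1)$, define for $t\ge-1$
\[
f(t,y)=t-\omega(t)\sum_{k=0}^Ha_k(t)\chi_k(t,y).
\]
Thus $f=t$ where $\chi_H=0$ or $t\ge K$, and $f-t$ is supported in $\|y\|_\infty<4s$. Along the path, $f(t,Y(t))$ decreases at unit rate until time $K/2$. The end of the valley is
\[
\mathcal Z_0=\{(t,y):K/2\le t\le K,\ \|y-Y(K/2)\|_\infty\le w\}.
\]

\subsection*{A.6 Smoothness and Absence of Stationary Points}

\begin{lemma}\label{lem:reg}
$f$ is $C^p$, and $\|\nabla^j(f-t)\|\lesssim Hw^{p-j}$ for $0\le j\le p$.
\end{lemma}
\begin{proof}
In slots 3 and 4 of a level-$k$ stage, $\chi_k$ does not depend on $t$. At other times, $Y$ can move only in slot 1 or 4 of a stage of some level $i\ge k$, or in slot 5 at level $H$. In the first case it covers a distance $O(\ell_i)$ in time $\ell_i/8$, and $\ell_i\ge w_k$. In the second case its $j$th derivative is $O(w^{1-j})$.

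So the centers and half-widths in $\chi_k$ have $j$th derivatives $O(w_k^{1-j})$ for $1\le j\le p$. Those of $\lambda$ and $\omega$ are $O(w_k^{-j})$, and those of $a_k$ are $O(1)$. Hence $\|\nabla^j(\omega a_k\chi_k)\|\lesssim w_k^{p-j}$. Now sum over $k$.
\end{proof}

\begin{lemma}\label{lem:grad}
There is a constant $c_0>0$ such that, at every point outside $\mathcal Z_0$, either $\|\nabla_yf\|_1\ge c_0$ or $|\partial_tf|\ge\frac12$.
\end{lemma}
\begin{proof}
The first derivatives of a layer vanish wherever it equals $0$ or $1$. For $t\ge K/2$ we therefore have $\partial_tf=1$ outside $\mathcal Z_0$. Let $t<K/2$ and put $g=\|\nabla_yf(t,y)\|_1$.

Let $k$ be the lowest level with a stage containing $t$, or $k=H+1$ if there is none. Then $\tau_j'=1$ for $j<k$ and $\tau_j'=0$ for $j>k$. The layers below $k$ are tubes around $Y(t)$, and those above $k$ are fixed rooms. With the conventions $\chi_{H+1}=1$ and $a_{H+1}=0$,
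\begin{equation}\label{eq:dt}
\partial_tf=1-2\chi_{k-1}-2\tau_k'\,(\chi_k-\chi_{k-1})-\sum_{j\le k}a_j\partial_t\chi_j .
\end{equation}
If $\chi_k(t,y)=0$, this equals $1$. So assume $\chi_k(t,y)>0$. By \eqref{eq:nest}, all higher layers equal $1$ at $(t,y)$.

\emph{Case 1: $t$ is in slots 3--6 of the level-$k$ stage, and $\chi_{k-1}(t,y)=0$.}
Then $\partial_tf=1-a_k\partial_t\chi_k$ and $g=a_k\|\nabla_y\chi_k\|_1$. In slots 3 and 4, $\partial_t\chi_k=0$. In slots 5 and 6, write $\Bx$ for the box around $Y(t)$ in \eqref{eq:union}. Then
\begin{align*}
\partial_t\chi_k&=\lambda'\Room_I\,(1-\Bx)-Y_1'\,(1-\lambda\Room_I)\,\partial_1\Bx,\\
\partial_1\chi_k&=\lambda\,(1-\Bx)\,\partial_1\Room_I+(1-\lambda\Room_I)\,\partial_1\Bx,
\end{align*}
where $\lambda'\le0$ and $0\le Y_1'\lesssim1$. If $y_1\le Y_1$, then $\partial_1\Bx\ge0$, so $\partial_t\chi_k\le0$. If $y_1>Y_1$, then also $y_1>c_{I,1}$. Both terms of $\partial_1\chi_k$ are then nonpositive, so $\partial_t\chi_k\le Y_1'|\partial_1\chi_k|$. In all cases $\partial_tf\ge1-O(g)$.

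\emph{Case 2: all remaining points.}
By \eqref{eq:nest}, each layer now either equals $1$ at $(t,y)$ or is a single box centered at $Y(t)$. The derivatives of these boxes in a given coordinate all have the same sign. Hence $g=\sum_ja_j\|\nabla_y\chi_j\|_1$. Their centers and half-widths move at bounded speed, so the last sum in \eqref{eq:dt} is $O(g)$.

Put $u=\|y-Y(t)\|_\infty$. If $\chi_j$ is a tube, then \eqref{eq:phi} and $a_j\ge w_j^p$ give
\begin{equation}\label{eq:cover}
g\ge\chi_j\,u^p/w_j .
\end{equation}
The layer $\chi_{k-1}$ is a tube. If $\tau_k'\ne0$, then $t$ is in slot 1 or 8, so $\chi_k$ is also a tube and $\chi_k\ge\chi_{k-1}$. Fix a small constant $\alpha>0$.

If $u\le\alpha w_{k-1}$, then $1-\chi_{k-1}=O(\alpha)$. So \eqref{eq:dt} gives $\partial_tf=-1+O(\alpha+g)$.

If $u>\alpha w_{k-1}$, then $u^p\ge\alpha^p\ell_k$. We have $\ell_k\ge w_{k-1}$, and $\ell_k\ge w_k$ if $k\le H$. By \eqref{eq:cover}, $\chi_{k-1}\le g\alpha^{-p}$, and likewise $\chi_k\le g\alpha^{-p}$ if $\tau_k'\ne0$. So $\partial_tf=1+O(g\alpha^{-p})$.

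Choose $\alpha$ small, and then $c_0$ small.
\end{proof}

\subsection*{A.7 Conditional Variances}

A \emph{cut} is the starting time of slot 3 of a level-1 stage that does not lie in the last level-$H$ stage. Let $t_1,\dots,t_M$ be the cuts, and let $\F_j$ be generated by the variables drawn before $t_j$. A level-$k$ stage with $k\ge2$ has at least $\ell_k/(16\ell_{k-1})$ children. Since $16<(4/3)^{10}$,
\begin{equation}\label{eq:M}
M\gtrsim16^{-H}K\gtrsim K/\log^{10}K .
\end{equation}

\begin{lemma}\label{lem:var}
For every $(t,y)$ and all values of the random variables,
\[
\sum_{j=1}^M\Var(f(t,y)\mid\F_j)\lesssim H,\qquad\max_j\Pr\big((t,y)\in\mathcal Z_0\mid\F_j\big)\lesssim\frac1{K^5w}.
\]
\end{lemma}
\begin{proof}
The center of the last level-$H$ stage is drawn after every cut. Given all the other variables, $Y(K/2)$ is thus uniform on a cube of side $2s$. The second claim follows from \eqref{eq:top}.

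For the first claim, fix $(t,y)$. Cuts with $t_j\ge t$ contribute nothing. Give a cut $t_j<t$ the \emph{type} $i$ if $i$ is the lowest level with a stage $I$ containing both $t_j$ and $t$. Give it type $H+1$ if there is no such stage. At most $\ell_i$ cuts have type $i$. We show that each type contributes $O(1)$.

We use the following fact. Suppose a variable is within $a$ of an $\F_j$-measurable one, and differs from it with conditional probability at most $q$. Then its conditional variance is at most $a^2q$. Each probability below is bounded by fixing all variables except the named ones, which are drawn after $t_j$.

\emph{Type 1.} The layers above level 1 are $\F_j$-measurable at time $t$. Also $a_0+a_1=O(1)$, and there is at most one such cut.

\emph{Type $i$ with $2\le i\le H$.} The layers above level $i$ are $\F_j$-measurable at time $t$. It suffices to treat $\sum_{k<i}a_k\chi_k$ and $a_i\chi_i$ separately.

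The sum $\sum_{k<i}a_k\chi_k$ is $O(\ell_i)$, and by \eqref{eq:nest} it vanishes unless $\chi_{i-1}(t,y)>0$. The time $t$ comes after the child of $I$ that contains $t_j$. There are two possibilities.
\begin{itemize}
\item $t$ is in slots 2--8 of a later child. Then $\chi_{i-1}$ is supported within $4R_{i-1}$ of that child's center in each coordinate. Using the offset of this center, the probability that $\chi_{i-1}(t,y)>0$ is
\[
\lesssim(R_{i-1}/\ell_{i-1})^{d-2}=\ell_i^{-3(d-2)/16}\le\ell_i^{-3}.
\]
\item Otherwise $\chi_{i-1}$ is a tube around $Y(t)$. In the last $d-2$ coordinates, $Y(t)$ is a deterministic convex combination of at most two centers or exits, each drawn after $t_j$. One of them has weight at least $\frac12$. Its offset has half-width at least $R_{i-1}$ and does not enter the other point. So the probability is
\[
\lesssim(w_{i-1}/R_{i-1})^{d-2}=\ell_i^{(1/p-9/16)(d-2)}\le\ell_i^{-3}.
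\]
\end{itemize}
The lower layers thus contribute $O(\ell_i\cdot\ell_i^2\cdot\ell_i^{-3})=O(1)$.

The term $a_i\chi_i$ is $O(\ell_{i+1})$, and it is $\F_j$-measurable up to the end of slot 4 of $I$. Set $\lambda=0$ in slots 7 and 8. In slots 5--8, $\chi_i$ then equals the $\F_j$-measurable function $\lambda\Room_I$ unless $\|y-Y(t)\|_\infty\le2w_i$.

For $i<H$, using the exit of $I$, this event has probability
\[
\lesssim(w_i/R_i)^{d-2}=\ell_i^{(4/(3p)-3/4)(d-2)}\le\ell_i^{-11/3}=\ell_i^{-1}\ell_{i+1}^{-2}.
\]
The contribution is $O(1)$.

For $i=H$, the event $\chi_H\ne\lambda\Room_I$ also requires $Y_1(t)>c_{I,1}+w$. Otherwise $t$ is in slot 5 and $\Room_I=1$ on the support of the box around $Y(t)$. When $Y_1(t)>c_{I,1}+w$ we have $Y_1(t)=c_{I,1}+\vartheta(t)-\zeta_I-w/2$, with $\vartheta=2s$ after slot 5. So $\zeta_I$ is confined to an interval of length $4w$. Using the exit and the delay, the probability is $\lesssim(w/R)^{d-2}w/s=1/(K^2s)$. There are at most $s$ cuts of this type, so the contribution is $O(1)$.

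\emph{Type $H+1$.} We have $|f-t|\lesssim K$, and $f=t$ unless $\chi_H(t,y)>0$. Let $I'$ be the level-$H$ stage containing $t$, or the last one if $t$ is later. Its center is drawn after $t_j$.
\begin{itemize}
\item Suppose $t$ is after slot 1 of $I'$. Then $\chi_H(t,y)>0$ requires $\Room_{I'}(y)>0$ or $\|y-Y(t)\|_\infty\le2w$. Both the room and $Y(t)$ translate with $c_{I'}$. By \eqref{eq:top} the probability is $O(K^{-3})$.
\item Suppose $t$ is in slot 1 of $I'$. Then $\chi_H$ is a tube around a convex combination of $c_{I'}$ and the final position in the previous stage. If $c_{I'}$ has weight at least $\frac12$, or the previous center is drawn after $t_j$, the probability is $\lesssim(w/s)^{d-1}\le K^{-3}$. Otherwise $t_j$ is one of the at most $s$ cuts in the previous stage. Using the exit and delay of that stage, the probability is $O(1/(K^2s))$.
\end{itemize}
This type contributes $O\big(K^2(K\cdot K^{-3}+s/(K^2s))\big)=O(1)$.
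\end{proof}

\subsection*{A.8 Folding the Valley into the Cube}

Let $D=[0,n]^d$. Let $\mathbf u=\mathbf 1/\sqrt d$ be its diagonal direction and $z(x)=\langle x,\mathbf u\rangle$ the height. Put $\nu=n/(24K)$ and $\Omega=(-1,3K)\times(-6s,6s)^{d-1}$.

\begin{lemma}\label{lem:fold}
If $C_1$ and $w$ are large, there is a smooth injection $\Psi:\Omega\to\R^d$ with the following properties.
\begin{enumerate}
\item[(a)] Its Jacobian is within $\frac12$ of an orthogonal matrix, and $\|\nabla^j\Psi\|\lesssim s^{1-j}$ for $1\le j\le p$.
\item[(b)] $\partial_t(z\circ\Psi)\ge\nu$.
\item[(c)] For $t\le n/4$, $\Psi(t,y)=(1+\nu)t\mathbf u+Wy$, where $W$ is an isometry onto $\mathbf u^\perp$. For $t\ge n/8$, $\Psi(t,y)$ is interior to $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Take a cube of side $n/(4\sqrt d)$ that has $\mathbf u$ as an edge direction and the center of $D$ as a lowest vertex. In it take a grid of spacing $C_0s$, where $C_0$ is a large constant. Follow the diagonal of $D$ from $-\mathbf u$ to the center. Then visit each grid point once along grid edges, sweeping each horizontal layer back and forth before moving up to the next.

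Round every corner, within distance $C_0s/4$ of it, by a scaled copy of one smooth planar arc whose tangent turns monotonically. Let $\gamma$ be the resulting curve, with unit speed and $\gamma(0)=0$. It satisfies $\langle\gamma',\mathbf u\rangle\ge0$. Its length is of order $n^d/(C_0s)^{d-1}$, which exceeds $4K$ if $C_1$ is large in terms of $C_0$.

Carry an orthonormal normal frame $W(t)$ along $\gamma$, rotating it with the tangent in the plane of each turn. Then $W'(t)y$ is a multiple of $\gamma'(t)$ of size $O(\|y\|/(C_0s))$. Define
\[
\Psi(t,y)=\gamma(t)+W(t)y+\nu t\mathbf u .
\]
We have $\partial_t\Psi=(1+O(1/C_0))\gamma'+\nu\mathbf u$, and $\nu\to0$ as $w\to\infty$. Together with the scaling of the arcs, this gives (a) and (b). Property (c) follows from $\nu t\le n/8$ and $s\ll n$.

Suppose $\Psi(t,y)=\Psi(t',y')$ with $t\le t'$. The height of $\gamma$ is nondecreasing, so comparing heights gives $\nu(t'-t)\le12\sqrt d\,s$. Hence $\|\gamma(t)-\gamma(t')\|\le24\sqrt d\,s$. For large $C_0$ the two points lie on the same edge or around the same corner. So $t'-t=O(s)$, with a constant independent of $C_0$. On the convex set $[t,t']\times(-6s,6s)^{d-1}$, the Jacobian is then within $O(1/C_0)+\nu<\frac12$ of one orthogonal matrix. Thus $\Psi$ is injective there, and $(t,y)=(t',y')$.
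\end{proof}

We use $(t,y)$ as coordinates on $\Psi(\Omega)$. Let
\[
F_0=z/\nu,\qquad\psi(t,y)=\varphi(t/K-1)\prod_i\varphi(|y_i|/s-4).
\]
Define $F$ on $D$ by
\[
F=F_0+\psi\cdot(t-F_0)+(f-t)\ \text{ on }\Psi(\Omega),\qquad F=F_0\ \text{ elsewhere}.
\]
Note that $\psi=1$, and hence $F=f$, on the support of $f-t$. Points with $t<0$ lie outside $D$.

\begin{lemma}\label{lem:F}
$F$ is $C^p$ on $D$, and $\|\nabla^jF\|\lesssim Hw^{p-j}$ for $0\le j\le p$. Outside $\Psi(\mathcal Z_0)$, the stationarity residual of $F$ on $D$ is at least a positive constant.
\end{lemma}
\begin{proof}
The $j$th derivatives of $F_0$ and of $\psi\cdot(t-F_0)$ are $O(Ks^{-j})=O(w^{p-j})$. Those of $f-t$ are controlled by Lemmas~\ref{lem:reg} and \ref{lem:fold}(a), since $s\ge w$. This proves the first claim.

\emph{Interior points.} Outside $\Psi(\Omega)$ we have $\|\nabla F\|=1/\nu\ge1$. Inside, Lemma~\ref{lem:fold} gives $\partial_tF_0\ge1$, and $F_0\ge t$ for $t\ge0$. So, off the support of $f-t$,
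\[
\partial_tF=\psi+(1-\psi)\partial_tF_0+(t-F_0)\partial_t\psi\ge1 .
\]
On that support Lemma~\ref{lem:grad} applies. Lemma~\ref{lem:fold}(a) converts both bounds into $\|\nabla F\|\gtrsim1$.

\emph{Boundary points.} We use \eqref{eq:dir}. At any $x\in D\setminus\{0\}$ the direction $-x$ is feasible, and $z(x)\ge\|x\|/\sqrt d$. This settles the points outside $\Psi(\Omega)$.

A boundary point $x$ in $\Psi(\Omega)$ has $0\le t<n/8$. There $\Psi$ is linear, $Y=0$, and all layers are tubes. Since also $t\le F_0$, the function $F$ is nondecreasing in each $|y_i|$. By the preceding bounds, one of three cases occurs.
\begin{itemize}
\item $\partial_tF\le-\frac12$. Use the direction $\mathbf u$, which is feasible because $\|x\|<n$. This case includes $x=0$, where $\partial_tF=-1$.
\item $\partial_tF\ge\frac12$. Then $\langle\nabla F,x\rangle=t\,\partial_tF+\langle\nabla_yF,y\rangle\ge t/2\gtrsim\|x\|$. Use the direction $-x$.
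\item $F=f$ nearby and $\|\nabla_yf\|_1\ge c_0$. By \eqref{eq:phi}, $|\partial_if|$ is largest at a coordinate where $|y_i|$ is largest. So $\langle\nabla_yf,y\rangle\gtrsim\|y\|>0$. Use the direction $-Wy$, which points to the diagonal of $D$ and is feasible.\qedhere
\end{itemize}
\end{proof}

\subsection*{A.9 Proof of Theorem \ref{thm:high}}

On $C=[0,1]^d$ put
\[
J(\theta)=\frac12+\frac{c_1F(n\theta)}{Hn^p},\qquad\mathcal Z=n^{-1}\Psi(\mathcal Z_0).
\]
By Lemma~\ref{lem:F} and $w\le n$, we have $J\in\mathcal J$ for a small constant $c_1$. The same lemma gives $G\gtrsim1/(Hn^{p-1})$ outside $\mathcal Z$. The only random term of $F$ is $f-t$. So Lemma~\ref{lem:var} gives, for all $\theta$,
\[
\sum_j\Var(J(\theta)\mid\F_j)\lesssim n^{-2p},\qquad\Pr(\theta\in\mathcal Z\mid\F_j)\lesssim\frac1{K^5w}.
\]

Given a large $T$, choose $w$ so that $T=c_2Kn^{2p}/\log^{10}K$. By \eqref{eq:M}, the first hypothesis of Lemma~\ref{lem:info} holds if $c_2$ is small. Since $d\ge6p$, we have $n\lesssim w^2$ and hence $T\lesssim K^5$. So the second hypothesis holds for large $w$.

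Thus all named points miss $\mathcal Z$ with probability at least $\frac12$. For some realization of $J$, it follows that
\[
\E\min_mG(\hat\theta_m)^2\gtrsim H^{-2}n^{-2(p-1)} .
\]
Finally, $Kn^{2p}$ is of order $n^{3p(d+4p)/(d+6p)}=n^{2(p-1)/\rho}$. Therefore $n^{-2(p-1)}\gtrsim(T\log^{10}T)^{-\rho}$. Since $\rho<1$ and $H^2\lesssim\log T$, the theorem follows. \qed

\end{document}
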